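# A Near-Linear Formulation of the Supermodular Relaxation for Scheduling with Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans's supermodular relaxation of $1|r_j|\sum_j w_jC_j$ is the projection of a time-indexed linear program of pseudo-polynomial size. We show that, for $n$ jobs with integer processing times and release dates, it is also the projection of a linear program with $O(n\log^3 n\,\log^2 p(N))$ variables and constraints, where $p(N)$ is the total processing time. For unit jobs with integer release dates, $O(n\log^2 n)$ suffice.

## 1 Introduction

A set $N=\{1,\dots,n\}$ of jobs is to be scheduled on one machine. Job $j$ has an integer processing time $p_j\ge1$ and an integer release date $r_j\ge 0$, and the jobs are numbered so that $r_1\le\dots\le r_n$. For nonempty $S\subseteq N$, write $p(S)=\sum_{j\in S}p_j$, $p^2(S)=\sum_{j\in S}p_j^2$ and $r(S)=\min_{j\in S}r_j$. We put $t^+=\max(t,0)$ and $t^-=\min(t,0)$. Logarithms in $O$-bounds are taken to be at least 1.

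Goemans [6] studied the following relaxation of the convex hull $P$ of feasible completion time vectors:
$$Q=\Big\{C:\sum_{j\in S}p_jC_j\ge \ell(S)\ \text{ for all }\emptyset\ne S\subseteq N\Big\},\qquad \ell(S)=p(S)r(S)+\tfrac12\big(p^2(S)+p(S)^2\big).$$
He proved that $Q$ is a supermodular polyhedron over which one can optimize in $O(n\log n)$ time. He also proved that $Q$ is the projection of a relaxation of Dyer and Wolsey [4], which has a variable for every job and every unit of time. The polyhedron was later used to design approximation algorithms [8].

The algorithm is nearly linear, while the formulation is pseudo-polynomial. We ask how small a linear program projecting exactly onto $Q$ can be. Call such a program a *formulation* of $Q$, and let its *size* be its number of variables and constraints. Linear ordering variables give size $O(n^2)$ without difficulty (Lemma 2). Our main result, Theorem 8, is that $Q$ has a formulation of size
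$$O\big(n\log^3n\,\log^2p(N)\big).$$
The bound does not depend on the release dates. For polynomially bounded processing times it is $O(n\log^5n)$, which is within a polylogarithmic factor of the worst-case lower bound $\Omega(n\log n)$. For unit jobs we have $P=Q$ [6, 12], and we improve the bound to $O(n\log^2n)$ (Theorem 9). These are bounds on size; we make no claim about sparsity or running time.

The closest earlier work has no release dates. For arbitrary processing times, a formulation of size $O(n^2)$ is due to Wolsey (see [9]). For unit jobs the bounded face of $Q$ is the permutahedron, for which Goemans [7] obtained the optimal size $\Theta(n\log n)$ from sorting networks. Kaibel and Pashkovich [9] extended that construction to other polytopes with reflection symmetries, and Brugger [2] examined the limits of lower bound techniques for completion time polytopes. We know of no earlier subquadratic formulation that allows arbitrary release dates, even for unit jobs.

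Sorting networks exchange interchangeable objects, and jobs with different processing times or release dates are not interchangeable. We work instead with the backlog that a set of jobs leaves at a given time. By rounding the instance at every binary scale, we write the backlog as a sum of $O(\log p(N))$ "digits", each taking $O(n)$ values. Section 3, the main part of the paper, shows that passing from jobs to digits has near-linear cost. In Section 4 the digits are treated as jobs without release dates.

## 2 Slack matrices

In a preemptive schedule, let $I_j(t)$ be 1 if job $j$ is being processed at time $t$, and 0 otherwise. Let $y_j(t)=\frac1{p_j}\int_0^tI_j$ be the fraction of $j$ done by time $t$. Associate with the schedule the vector
$$C_j=\frac{p_j}2+\frac1{p_j}\int_0^\infty tI_j(t)\,dt. \tag{1}$$
The *$S$-schedule* runs the jobs of $S$ as early as possible in order of release dates. The set $S$ is *inseparable* if only its first job starts at its release date in this schedule. The $S$-schedule then fills $[r(S),r(S)+p(S))$.

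We use two facts from [6] (see Lemma 4, Theorem 9 and its proof there, and also [8]):

- The inequalities for inseparable sets suffice to describe $Q$.
- Every vector (1) lies in $Q$, and every vertex of $Q$ has this form.

The recession cone of $Q$ is $\mathbb R^n_+$. The *slack matrix* has a row for each inseparable set $S$, a column for each vertex $C$, and entries $\sum_{j\in S}p_jC_j-\ell(S)$.

Our matrices have finitely many rows and possibly infinitely many columns. The *nonnegative rank* of a matrix is the least number of nonnegative vectors whose cone contains all its columns. We use the following rules without comment.

- Nonnegative rank is subadditive, both for sums and for partitions of a matrix into rectangles (submatrices).
- It does not increase when we repeat, delete or average rows, or when we repeat, delete or integrate columns.
- A nonnegative matrix with $s$ distinct rows has nonnegative rank at most $s$.

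**Lemma 1 (Yannakakis [15]).** *If the slack matrix has nonnegative rank $s$, then $Q$ has a formulation of size $O(s+n)$.*

*Proof.* Let $A_1,\dots,A_s\ge0$ generate a cone containing the columns. Consider the system
$$C\ge C',\qquad \lambda\ge0,\qquad \sum_{j\in S}p_jC'_j-\ell(S)=\sum_iA_i(S)\lambda_i\quad(S\text{ inseparable}).$$
Its projection lies in $Q$, contains the vertices of $Q$, and is closed upwards. At most $s+n$ of the equations are independent. ∎

When the processing times are very large we shall fall back on a quadratic formulation. It is in the style of [4, 10], and we claim no novelty for it.

**Lemma 2.** *$Q$ has a formulation of size $O(n^2)$.*

*Proof.* Take variables $\lambda_{hj}\ge0$ for $h\ne j$, with $\lambda_{hj}+\lambda_{jh}=1$ and
$$C_j\ge r_i+p_j+\sum_{h\ge i,\,h\ne j}p_h\lambda_{hj}\qquad(i\le j).$$
Setting $i=\min S$, multiplying by $p_j$ and summing over $j\in S$ gives the inequality for $S$.

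Conversely, given a preemptive schedule, draw independent times $t_j$ with densities $I_j/p_j$, and let $\lambda_{hj}=\Pr(t_h<t_j)$. For $i\le j$ we have $t_j\ge r_i+\sum_{h\ge i}p_hy_h(t_j)$. Taking expectations shows that (1) satisfies the constraints. ∎

We shall express most of the slack matrix through the function
$$\gamma(\xi,\eta)=\xi^++\eta^+-(\xi+\eta)^+ ,$$
which measures the cancellation in a sum. Note that $\gamma(-\xi,-\eta)=\gamma(\xi,\eta)\ge 0$. The next lemma is a variant of the sorting network argument of [7], in the factorized form of [5, 13].

**Lemma 3.** *The matrix with rows $(a,b)\in\{0,\dots,K\}^2$, columns $(a',b')\in\mathbb R_+^2$ and entries $\gamma(a-a',b-b')$ has nonnegative rank $O(K\log K)$.*

*Proof.* Capping $a'$ and $b'$ at $2K$ changes no entry. Encode $c\in[0,2K]$ by the sorted sequence $\min(1,(c-i+1)^+)$, $i=1,\dots,2K$. Let $\xi\in\{0,1\}^{4K}$ be the concatenation of the codes of $a$ and $b$, and let $\eta$ be that of the codes of $a'$ and $b'$. Then
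$$(a-a')^++(b-b')^+=\sum_i\xi_i(1-\eta_i).$$
Sort both vectors into nonincreasing order by Batcher's merging network [1], which has $O(K\log K)$ comparators. A comparator on positions $i,j$ lowers the right-hand side by
$$\xi_i(1-\xi_j)(\eta_j-\eta_i)^++\xi_j(1-\xi_i)(\eta_i-\eta_j)^+,$$
where $\xi,\eta$ denote the current vectors. This is a matrix of nonnegative rank at most 2.

What remains of $\gamma$ at the end is $\sum_{i\le a+b}(1-\eta_i)-(a+b-a'-b')^+$. This is nonnegative, because $0\le\eta_i\le1$ and $\sum_i\eta_i=a'+b'$. It has at most $2K+1$ distinct rows. ∎

## 3 The digits of the backlog

In this section the data are integers $p_j,\delta_j\in[0,2^L)$ for $j=1,\dots,n$, with $L\ge1$. Given $\theta\in[0,1]^n$, imagine that job $j$ brings $\theta_jp_j$ units of work, after which the machine is available for $\delta_j$ units of time. The work left at the end is the *backlog*
$$b(\theta)=\max_{1\le i\le n+1}\ \sum_{j\ge i}(\theta_jp_j-\delta_j).$$

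Let $\lfloor\cdot\rfloor_m$ and $\lceil\cdot\rceil_m$ denote rounding down and up to a multiple of $2^m$. For $0\le m\le L$, define
$$z_j^m=\theta_j\lfloor p_j\rfloor_m-\lceil\delta_j\rceil_m,\qquad \bar z_j^m=z_j^m+2^{m+1}.$$
These are multiples of $2^m$ when $\theta\in\{0,1\}^n$. They satisfy
$$0\le z^m_j-z^{m+1}_j\le2^{m+1}\quad(m<L),\qquad z^L_j\le0\le\bar z^L_j. \tag{2}$$
In particular, $z^L\le\dots\le z^0\le\bar z^0\le\dots\le\bar z^L$.

A *block* is a set $B$ of consecutive jobs. For a vector $z$, let $Z(z)$ be its sum over $B$, let $W(z)$ be its largest sum over a suffix of $B$, and let $V(z)$ be its smallest sum over a prefix of $B$. Empty suffixes and prefixes are allowed. Both $W$ and $V$ are nondecreasing in $z$, and $W+V=Z$. For $0\le m<L$, define the following functions of $\theta$:
$$\begin{aligned}a_m&=Z(z^m)-Z(z^{m+1}),& b_m&=W(z^m)-W(z^{m+1}),\\ v_m&=V(\bar z^m)-V(\bar z^{m+1}),& u_m&=V(z^m)-V(\bar z^m).\end{aligned}$$
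With $c_m=2^{m+1}|B|$, the properties just noted give
$$0\le b_m\le a_m\le c_m,\qquad a_m-c_m\le v_m\le0,\qquad -c_m\le u_m\le0. \tag{3}$$
On $\{0,1\}^n$, each of the four functions is a multiple of $2^m$ and so takes $O(|B|)$ values. For the block of all jobs we have $b=\sum_mb_m$, and we call its functions $b_m$ the *digits* of the backlog.

For $0\le d<L$, the *list of $B$ at depth $d$* consists of
$$b_m\ (m\ge d),\qquad v_m\ (m\ge d),\qquad u_d,\qquad a_m\ (m<d).$$
Since $W(z^L)=V(\bar z^L)=0$, the entries add up to $Z(z^0)$ at every depth.

The matrices of this section have rows $x\in\{0,1\}^n$ and columns $y\in[0,1]^n$. For functions $f,g$ of $\theta$, write
$$[f]=f(x)-f(y),\qquad \langle f,g\rangle=\gamma([f],[g]).$$
Let $\Phi_B(d)$ be the sum of $[f]^+$ over the list of $B$ at depth $d$. This potential is suggested by the Crandall–Tartar principle [3] that monotone sum-preserving maps are nonexpansive in $\ell_1$.

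**Lemma 4.** *If $B=\{j\}$, then $\Phi_B(d)=p_j(x_j-y_j)^+$ for every $d$.*

*Proof.* The functions $z^m_j$, $\bar z_j^m$ and $a_m$ are nondecreasing in $\theta_j$. For $e\ge0$, both $(t+e)^+-t^+$ and $(t-e)^--t^-$ are nondecreasing in $t$. The first is nondecreasing in $e$, and the second is nonincreasing in $e$.

Now $b_m$ is the first expression at $(t,e)=(z_j^{m+1},a_m)$. Likewise, $v_m$ and $u_m$ are the second at $(\bar z_j^{m+1},c_m-a_m)$ and $(\bar z^m_j,c_m)$. So every entry $f$ of the list is nondecreasing in $\theta_j$. The numbers $[f]$ therefore have a common sign, and their sum is $p_j(x_j-y_j)$. ∎

Halve the jobs recursively to obtain a balanced binary tree of blocks. Let $B$ have left child $B'$ and right child $B''$, and mark their quantities with one and two primes. Put
$$s_m=W'(z^m)+V''(z^m),\qquad \bar s_m=W'(\bar z^m)+V''(\bar z^m).$$
Then $s_L\le\dots\le s_0\le\bar s_0\le\dots\le\bar s_L$ and $s_L\le0\le\bar s_L$. Moreover,
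$$s_m-s_{m+1}\le c_m,\qquad \bar s_m-s_m\le c_m. \tag{4}$$
For any vector, with $s=W'+V''$, we have $W=W''+s^+=W'+Z''-s^-$ and $V=V'+s^-=Z'+V''-s^+$. Hence
$$\begin{aligned}
b_m&=b''_m+s_m^+-s_{m+1}^+&&=b'_m+a''_m-s_m^-+s_{m+1}^-,\\
v_m&=v'_m+\bar s_m^--\bar s_{m+1}^-&&=a'_m-c'_m+v''_m-\bar s_m^++\bar s_{m+1}^+,\\
u_m&=u'_m+s_m^--\bar s_m^-&&=-c'_m+u''_m-s_m^++\bar s_m^+.
\end{aligned}\tag{5}$$

Let $\alpha(\theta)$ be the largest $m$ with $\bar s_m<0$, and let $\beta(\theta)$ be the largest $m$ with $s_m>0$. Each is $-1$ if there is no such $m$. At most one of them is nonnegative, and both are less than $L$. Assign depths from the root downwards by
$$d_{\rm root}(\theta)=0,\qquad d_{B'}(\theta)=\max(d_B(\theta),\alpha(\theta)),\qquad d_{B''}(\theta)=\max(d_B(\theta),\beta(\theta)).$$
Finally, let
$$\Phi_B=\Phi_B\big(\max(d_B(x),d_B(y))\big).$$
The depth used for $B$ depends on how both $x$ and $y$ behave at all ancestors of $B$. Because it is a maximum, however, the pairs $(x,y)$ with a given depth form just two rectangles.

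**Lemma 5.** *The matrix $R_B=\Phi_{B'}+\Phi_{B''}-\Phi_B$ is nonnegative and has nonnegative rank $O(L^2|B|\log|B|)$.*

*Proof.* Fix $x$ and $y$. Let $d$ be the depth used for $B$. The depths used for its children are
$$d'=\max(d,\alpha(x),\alpha(y)),\qquad d''=\max(d,\beta(x),\beta(y)).$$
A *term of level $m$* is an expression $\langle f,g\rangle$ or $(\pm[f])^+$, where $f$ and $g$ are multiples of $2^m$ on $\{0,1\}^n$ and have absolute value $O(c_m)$ at $x$ and $y$. We shall write $R_B$ as a sum with $O(1)$ terms of each level.

The identities below do not use the integrality of $x$. Also, the two lists of the children together have the same sum as the list of $B$, so $R_B$ is unchanged when $x$ and $y$ are exchanged.

*Case 1: $\alpha(x),\alpha(y)<d$.* Here $d'=d$. Write $k=d''$. At both $x$ and $y$ we have $s_{k+1}\le0\le\bar s_d$. By (5), $v_m=v'_m$ for $m\ge d$ and $b_m=b''_m$ for $m>k$, so these entries contribute nothing to $R_B$.

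We transform the other entries of the children into the other entries of $B$. Replacing two entries $f,g$ by $f+g$ lowers the potential by $\langle f,g\rangle$. Replacing $f$ by the two entries $f^+,f^-$ leaves it unchanged, as does inserting or deleting an entry $h$ with $[h]\le0$.

1. For $m<d$, add $a'_m$ and $a''_m$ to get $a_m$.
2. Starting from $t_L=0$, form $t_m=t_{m+1}+b'_m+v''_m$ for $m=L-1,\dots,k$. Then $t_m=s_m-u''_m$, so adding $u''_k$ to $t_k$ gives $s_k$.
3. Replace $s_k$ by $s_k^+$ and $s_k^-$. Add $s_k^+$ to $b''_k$ to get $b_k$.
4. If $k>d$, then $s_k$ is positive at $x$ or at $y$. Suppose for now that $s_k(y)>0$. Then $[s_k^-]\le0$ and $[s_d^-]\le0$, so we may replace $s_k^-$ by $s_d^-$. For $d\le m<k$, the function $h_m=s_{m+1}^--s_m^-$ is nonpositive and vanishes at $y$. Insert it, and form $b'_m+a''_m+h_m=b_m$.
5. Add $s_d^-$ to $u'_d$ to get $u_d$.

This proves
$$\begin{aligned}R_B={}&\sum_{m<d}\langle a'_m,a''_m\rangle+\sum_{d\le m<k}\big(\langle b'_m,a''_m\rangle+\langle b'_m+a''_m,h_m\rangle\big)\\
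&+\sum_{k\le m<L}\big(\langle t_{m+1},b'_m\rangle+\langle t_{m+1}+b'_m,v''_m\rangle\big)\\
&+\langle t_k,u''_k\rangle+\langle s_k^+,b''_k\rangle+\langle s_d^-,u'_d\rangle .\end{aligned}\tag{6}$$
Both sides are symmetric in $x$ and $y$, so (6) holds without the supposition in step 4.

By (4) and $s_{k+1}\le0\le\bar s_d$, we have $|s_m|\le c_m$ for $k\le m<L$ at both points, and hence $|t_m|\le2c_m$. Similarly $|s_d^-|\le c_d$ and $|h_m|\le c_m$. Together with (3), this shows that (6) has the required form.

*Case 2: $\beta(x),\beta(y)<d$, and Case 1 does not apply.* Reverse the order of the jobs and replace $(z^m,\bar z^m)$ by $(-\bar z^m,-z^m)$. This preserves (2), the relation $\bar z^m_j=z^m_j+2^{m+1}$ and divisibility by $2^m$, which are all that Case 1 used. It exchanges the two children, exchanges $\alpha$ and $\beta$, and turns $(a_m,b_m,v_m,u_m)$ into
$$(c_m-a_m,\,-v_m,\,-b_m,\,-c_m-u_m).$$
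Thus the numbers $[f]$ in each list only change sign, and $R_B$ is unchanged. Case 1 now applies.

*Case 3: neither of the above.* One of the two points has $\alpha\ge d$, and the other has $\beta\ge d$. Suppose that $\alpha(x)\ge d$ and $\beta(y)\ge d$; otherwise exchange $x$ and $y$ in what follows. Then $d'=\alpha(x)$ and $d''=\beta(y)$. All the $s_m$ are negative at $x$, and all the $\bar s_m$ are positive at $y$.

Match entries $f$ of $B$ with distinct entries $g$ of the children as in the table. Its last two columns follow from (3) and (5).

| $f$ | range | $g$ | $f-g$ at $x$ | $f-g$ at $y$ |
|---|---|---|---|---|
| $b_m$ | $m\ge d''$ | $b''_m$ | $0$ | $\ge0$ |
| $b_m$ | $d\le m<d''$ | $a''_m$ | $b''_m-a''_m\le0$ | $b'_m\ge0$ |
| $v_m$ | $m\ge d'$ | $v'_m$ | $\le0$ | $0$ |
| $v_m$ | $d\le m<d'$ | $a'_m$ | $v''_m-c'_m\le-c'_m$ | $v'_m-a'_m\ge-c'_m$ |

In every row $[f-g]\le0$, so $[g]^+-[f]^+=\langle g,f-g\rangle$. By (3) and (5) we also have $u_d(x)\le-c'_d\le u_d(y)$, so $[u_d]^+=0$. The entries with $m<d$ contribute $\langle a'_m,a''_m\rangle$. Each remaining entry $g$ of a child contributes $[g]^+$. Again there are $O(1)$ terms of each level.

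*Counting.* Fix a level $m$. The expressions that occur at this level are determined by $d$ and by how $\alpha(x),\beta(x),\alpha(y),\beta(y)$ compare with $d$ and with $m$. Each comparison involves only one of the two points once $d$ is given. So the pairs $(x,y)$ can be partitioned into $O(L)$ rectangles, on each of which the same $O(1)$ expressions occur.

On such a rectangle, a term $\langle f,g\rangle$ has nonnegative rank $O(|B|\log|B|)$. This is Lemma 3, applied after dividing $f$ and $g$ by $2^m$ and adding constants to make them nonnegative. A term $(\pm[f])^+$ has $O(|B|)$ distinct rows. Summing over the rectangles and the $L$ levels gives the bound. ∎

**Theorem 6.** *Let $b_0,\dots,b_{L-1}$ be the digits of the backlog. The matrix*
$$E(x,y)=\sum_{j}p_j(x_j-y_j)^+-\sum_{m}\big(b_m(x)-b_m(y)\big)^+\qquad(x\in\{0,1\}^n,\ y\in[0,1]^n)$$
*is nonnegative and has nonnegative rank $O(L^2n\log^2n)$.*

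*Proof.* Sum $R_B$ over the internal blocks of the tree. The sum telescopes, and the root has depth 0. By Lemma 4,
$$E=\sum_BR_B+\sum_m[v_m]^++[u_0]^+,$$
where $v_m$ and $u_0$ belong to the root. Each of the last $L+1$ matrices has $O(n)$ distinct rows. Since $\sum_B|B|=O(n\log n)$, Lemma 5 completes the proof. ∎

## 4 A formulation of near-linear size

We first treat the digits as jobs without release dates. We need Queyranne's theorem [11] in the following form. For jobs $e$ with processing times $q_e>0$, every vector $\mu$ with $\mu(A)\ge q(A)^2/2$ for all sets $A$ dominates a convex combination of vectors $\mu^\pi$. Here $\pi$ is a sequence of the jobs, run from time 0 without idle time, and $\mu^\pi_e=q_eC_e-q_e^2/2$. Note that $\mu^\pi_e$ is the integral over $t\ge0$ of the amount of $e$ that is unprocessed at time $t$.

**Lemma 7.** *Let $K,L\ge1$ be integers and let $H\ge K2^L$. Consider the matrix whose rows are the vectors $(b_0,\dots,b_{L-1})$ with $b_m\in2^m\{0,\dots,K\}$, whose columns are the continuous paths $f:[0,H]\to\mathbb R^L_+$ with $\sum_mf_m(t)\le t$, and whose entries are*
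$$\int_0^H\sum_m\big(b_m-f_m(t)\big)^+dt-\frac12\Big(\sum_mb_m\Big)^2 .$$
*It is nonnegative and has nonnegative rank $O(KL^2\log^2(KL))$.*

*Proof.* Create jobs $(m,i)$ of length $2^m$, for $0\le m<L$ and $1\le i\le K$. Let $\mu_{m,i}$ be the integral over $t\in[0,H]$ of the length of
$$[(i-1)2^m,\,i2^m]\setminus[0,f_m(t)].$$
For any set $A$ of these jobs, the integrands add up to at least $(q(A)-t)^+$, so $\mu(A)\ge q(A)^2/2$. The entry of the matrix is $\mu(A)-q(A)^2/2$ for $A=\{(m,i):i2^m\le b_m\}$. By Queyranne's theorem, at an additional cost of $KL$, it is enough to bound the nonnegative rank of
$$\mu^\pi(A)-q(A)^2/2,$$
with rows $A$ and columns $\pi$.

*Aligned pieces.* Call an interval of length $2^k$ *aligned* if its endpoints are multiples of $2^k$. For $m\ge1$, any interval of length $2^m$ with integer endpoints can be tiled by aligned intervals of lengths $1,1,2,\dots,2^{m-1}$. Indeed, it contains an aligned interval of length $2^{m-1}$. Remove this interval, close the hole, and tile the rest by induction. No tile crosses the junction, and reopening the hole preserves alignment.

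Cut each job of length greater than 1 into pieces of these lengths, placed in $\pi$ according to such a tiling. Say that a piece of length $2^k$ has level $k$. There are at most $2KL$ pieces of each level. Let $g_k$ be the total length of the level-$k$ pieces of the jobs in $A$; it does not depend on $\pi$. Let $g'_k(t)$ be the time spent on level $k$ up to time $t$, where all time after the end of the schedule is counted as level 0. Put
$$Y_k=\int_0^\infty\big(g_k-g'_k(t)\big)^+dt.$$

For a piece, let $a$ be its length if its job is in $A$, and 0 otherwise. Let $a'(t)$ be the amount of it processed by time $t$. Then $\mu^\pi(A)$ is the sum of $\int(a-a'(t))^+dt$ over all pieces. Add up the pieces of each level along a balanced binary tree, applying Lemma 3 at each node. This shows that $\mu^\pi(A)-\sum_kY_k$ has nonnegative rank $O(KL^2\log^2(KL))$. It remains to treat $\sum_kY_k-q(A)^2/2$.

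*Combining the levels.* For $u\ge0$, let
$$G_k(t)=\sum_{i\le k}g'_i(t),\qquad F_k(u)=\int_0^\infty(u-G_k(t))^+dt,\qquad \varphi_k(u)=F_k(u)-\frac{u^2}2 .$$
The time spent on levels at most $k$ is a union of aligned intervals of length $2^{k+1}$, because its complement is. The left derivative of $F_k$ at $u$ is the first time at which $G_k$ reaches $u$. It follows that $\varphi_k$ is affine between consecutive multiples of $2^{k+1}$. Also $\varphi_{L-1}=0$, since $G_{L-1}(t)=t$.

Define random variables, depending only on the row $A$, as follows. Let $U_0=g_0$. Obtain $\hat U_k$ by rounding $U_k$ without bias to a neighbouring multiple of $2^{k+1}$, leaving it unchanged if it is one. Let $U_{k+1}=\hat U_k+g_{k+1}$. Then
$$\mathbb E\varphi_k(\hat U_k)=\mathbb E\varphi_k(U_k),\qquad \mathbb E\hat U_k=\sigma_k:=g_0+\dots+g_k .$$
Both $\hat U_k$ and $g_{k+1}$ lie in $2^{k+1}\{0,\dots,O(KL)\}$. By Lemma 3, the matrix
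$$D_k=\mathbb E\int_0^\infty\gamma\big(\hat U_k-G_k(t),\ g_{k+1}-g'_{k+1}(t)\big)\,dt$$
therefore has nonnegative rank $O(KL\log(KL))$. On the other hand,
$$\begin{aligned}D_k&=\mathbb EF_k(\hat U_k)+Y_{k+1}-\mathbb EF_{k+1}(U_{k+1})\\
&=\mathbb E\varphi_k(U_k)-\mathbb E\varphi_{k+1}(U_{k+1})+Y_{k+1}-\tfrac12(\sigma_{k+1}^2-\sigma_k^2).\end{aligned}$$
Since $\varphi_0(U_0)=Y_0-\sigma_0^2/2$ and $\sigma_{L-1}=q(A)$, summing over $k=0,\dots,L-2$ gives
$$\sum_{k=0}^{L-2}D_k=\sum_{k=0}^{L-1}Y_k-\frac{q(A)^2}2 .\qquad ∎$$

**Theorem 8.** *For integer processing times and release dates, $Q$ has a formulation of size $O(n\log^3n\,\log^2p(N))$.*

*Proof.* Let $L=\lfloor\log_2p(N)\rfloor+1$. If $L>n$, the result follows from Lemma 2, so assume that $L\le n$.

Let $J$ be a block with middle job $h$. We claim that the rows of the slack matrix with
$$S\subseteq J,\qquad \min S\le h\le\max S \tag{7}$$
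form a matrix of nonnegative rank $O(L^2|J|\log^2n)$. Every other subset of $J$ lies on one side of $h$. Starting from $J=N$ and recursing on the two sides, we cover all rows with blocks of total size $O(n\log n)$. The theorem then follows from Lemma 1.

To prove the claim, put $\rho=r_h$. Apply Section 3 to the jobs of $J$, with $\delta_j=\min(r_{j+1}-r_j,\,p(N))$ for $j<h$ and $\delta_j=0$ for $j\ge h$. A suffix sum affected by the cap $p(N)$ is nonpositive with or without it. Hence the backlog is
$$b(\theta)=\Big(\max_{i\in J}\Big\{\min(r_i,\rho)+\sum_{j\in J,\,j\ge i}p_j\theta_j\Big\}-\rho\Big)^+. \tag{8}$$

Let $S$ be an inseparable set satisfying (7). Let $x$ be its incidence vector, and put $i_0=\min S$ and $\tau=r_{i_0}+p(S)$. Then $\tau\ge\rho$. For $i\le h$, the set $\{j\in S:j\ge i\}$ is nonempty, and the $S$-schedule processes it within $[r_i,\tau)$. So at $\theta=x$ the expression in braces is at most $\tau$, with equality for $i=i_0$. For $i>h$ it is no larger than for $i=h$. Therefore
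$$b(x)=\tau-\rho .$$

Now take a vertex $C$ of $Q$ and a preemptive schedule that gives it by (1). For $t\ge0$, at most $\rho+t-\min(r_i,\rho)$ units of the jobs $j\ge i$ are processed by time $\rho+t$. Writing $y=(y_j)_{j\in J}$, we get from (8) that
$$b\big(y(\rho+t)\big)\le t. \tag{9}$$

Let $e_j=\int_0^\infty(\rho-t)^+I_j(t)\,dt$. Choose $H\ge2|J|2^L$ so that the schedules of all the vertices end by time $\rho+H$. Then
$$\int_0^\infty(t-\rho)^+I_j(t)\,dt=\int_0^Hp_j\big(1-y_j(\rho+t)\big)\,dt.$$
Since $p(S)=\tau-r_{i_0}$, the slack is
$$\begin{aligned}\sum_{j\in S}p_jC_j-\ell(S)
={}&\sum_{j\in S}\int_0^\infty(t-\rho)I_j(t)\,dt-\frac{(\tau-\rho)^2}2+\frac{(\rho-r_{i_0})^2}2\\
={}&\Big(\frac{(\rho-r_{i_0})^2}2-\sum_{j\in J,\,j\ge i_0}e_j\Big)+\sum_{j\in J\setminus S,\,j\ge i_0}e_j+\int_0^HE\big(x,y(\rho+t)\big)\,dt\\
&+\Big(\int_0^H\sum_m\big(b_m(x)-b_m(y(\rho+t))\big)^+dt-\frac{b(x)^2}2\Big).\end{aligned}$$

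We bound the nonnegative ranks of the four summands.

1. The first is nonnegative, because the jobs $j\ge i_0$ run one at a time and not before $r_{i_0}$. It has at most $|J|$ distinct rows.
2. The second has nonnegative rank at most $|J|$, since $e_j\ge0$.
3. The third has nonnegative rank $O(L^2|J|\log^2|J|)$ by Theorem 6.
4. By (3) and (9), Lemma 7 applies to the fourth with $K=2|J|$. It gives $O(L^2|J|\log^2(L|J|))$.

As $L\le n$, the claim follows. ∎

## 5 Additional results

Theorem 8 cannot be improved below $\Omega(n\log n)$ in the worst case, by the counting argument of [7]. When all release dates are equal, $Q$ has $n!$ vertices. Their preimages in a formulation are distinct faces, and a system of $s$ inequalities has at most $2^s$ faces.

For unit jobs no rounding is needed, and we come within one logarithm of this bound. The recursion in the proof follows the idea behind oblivious priority queues (see, for example, [14]).

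**Theorem 9.** *If all $p_j=1$ and the release dates are integers, then $P$ has a formulation of size $O(n\log^2n)$.*

*Proof.* In this case $P=Q$, and its vertices are schedules with integer completion times [6, 12]. Let $J_S(s)$ be 1 if the $S$-schedule uses the slot $[s,s+1)$, and 0 otherwise. We have $J_S\le J_N$ [6, Lemma 5], so only $n$ slots are ever used. For $S,A\subseteq N$, put
$$D(S,A)=|S\setminus A|-\sum_s\big(J_S(s)-J_A(s)\big)^+.$$

Given a vertex $C$ and an integer $t\ge0$, let $A_t=\{j:C_j\le t\}$. The $A_t$-schedule has minimum makespan, so $J_{A_t}(s)=0$ for $s\ge t$. We have $\sum_{j\in S}C_j=\sum_t|S\setminus A_t|$ and, for inseparable $S$, $\ell(S)=\sum_t\sum_{s\ge t}J_S(s)$. The slack is therefore
$$\sum_{t\ge0}D(S,A_t)+\sum_sJ_S(s)\sum_{t>s}\big(1-J_{A_t}(s)\big),$$
where $s$ ranges over the $n$ slots. The second summand has nonnegative rank at most $n$. It remains to show that $D$ has nonnegative rank $O(n\log^2n)$.

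List the releases and the slots chronologically, with the releases at time $s$ before the slot $[s,s+1)$. Pad the list with void events to a power of two. The vector $J_S$ is computed by a counter $q$ that starts and ends at 0. The release of $j$ adds 1 to $q$ if $j\in S$. Slot $s$ removes $J_S(s)=\min(q,1)$ from $q$.

Process a run of $K\ge2$ events, entered with $q\le K$, as follows. Set aside $(q-K/2)^+$, process the first half recursively starting from $\min(q,K/2)$, and add back what was set aside. Then do the same for the second half. The output is unaffected, since each half contains at most $K/2$ slots.

We have transformed the incidence vector of $S$ into $J_S$ by additions and by splits of a number $q$ into $\min(q,c)$ and $(q-c)^+$. Follow the sum of $(f(S)-f(A))^+$ over the numbers $f$ currently held. It starts at $|S\setminus A|$, and its total decrease is $D(S,A)$. A split leaves it unchanged, because both parts are nondecreasing in $q$. An addition lowers it by a matrix of the kind in Lemma 3.

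Outside its recursive calls, a run of $K$ events makes at most two additions, of numbers no larger than $2K$. The total nonnegative rank is thus $\sum_{\rm runs}O(K\log K)=O(n\log^2n)$. ∎

We do not know whether size $O(n\log n)$ is always attainable for unit jobs, or whether release dates make $P$ strictly harder to formulate than the permutahedron.
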